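# FILTERED LEARNED PROXIMAL ITERATIONS: STABILITY ON SUBSPACE PROBLEMS GIVES GLOBAL CONVERGENCE WITHOUT A SAFEGUARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning to optimize (L2O) schemes are often protected by a run-time safeguard, which tests each learned update and may replace it with a classical one. We show that a large class of schemes can instead be repaired once, offline, without changing the learned matrices. Consider a recurrent layer made of arbitrary linear maps and proximal activations. Let $\rho^\star$ be its largest spectral radius on the linear test problems in which every regularizer is a subspace constraint, with several signal channels allowed. If $\rho^\star<\rho<1$, then scalar filters placed around the activations make the iteration converge at rate $\rho$ to the fixed point of the layer. This holds for all starting points, data and convex regularizers. The filters add no matrix product or proximal evaluation, and near a nondegenerate solution of a polyhedral problem they leave the learned iteration exactly unchanged. No filters achieve a rate below $\rho^\star$. If the test problems are only uniformly power bounded, an anchored variant reaches residual $O(\varepsilon)$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps whenever a fixed point exists. For regularized least squares we also treat layer-dependent weights. A solution-preserving network that strictly descends on affine subspace problems can be reweighted, at the same depth and with the same outputs there, to descend for every convex regularizer.

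## 1 INTRODUCTION

Unrolled solvers such as LISTA (Gregor & LeCun, 2010) and D-LADMM (Xie et al., 2019) keep the proximal steps of a classical method and learn the matrices between them. Training generally destroys the averagedness on which the classical convergence proof rests. Heaton et al. (2020) restore convergence with a safeguard that accepts a learned update only if a classical residual is small enough. This protects any learned update, but it gives no rate, needs extra operator evaluations, and can reject useful steps. In their Tables 4 and 5, some safeguards increase the error on the training distribution by factors of about 8 and 90.

One obstacle to removing the safeguard is evident. On a polyhedral problem the learned iteration is affine once the active set is fixed, and an unstable affine iteration has to be changed. Stability of every affine piece is not enough, however, since the iteration can cycle among the pieces (Section 5.1). This leads to the question:

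> *If a learned iteration converges on linear problems, can it be made to converge on all convex problems, just as fast, without changing what it does on the linear ones?*

For recurrent layers with linear weights and proximal activations, and for the linear problems defined in Section 2, the answer is yes, with an arbitrarily small loss in the rate.

The idea is as follows. On a fixed active set, the output of a proximal activation stays in one affine set and its subgradient stays in an orthogonal one. Affine combinations of past outputs and past subgradients stay in these sets, so the network cannot detect their use. When the active set changes, the same combinations act as a free multiplier in the monotonicity inequality. A duality argument shows that a suitable multiplier exists unless some subspace problem converges slowly.

**Related Works.** Residual safeguards also appear in Themelis & Patrinos (2019). Other approaches constrain what may be learned, through bounded deviations (Banert et al., 2024), summable perturbations (Martin & Belgioioso, 2026), or controlled variable metrics (Suzuki & Ono, 2026). Martin et al. (2025) parameterize algorithms that already converge linearly, and Ranjan et al. (2026) build robustness into training. Integral quadratic constraints are used to certify and synthesize algorithms (Lessard et al., 2016; Miller et al., 2026). Bok & Altschuler (2025) and Upadhyaya et al. (2026) extend particular optimized smooth methods to composite problems. The local linearization on active sets is studied by Liang et al. (2017). We know of no earlier result that repairs an arbitrary given set of learned matrices while keeping both its local behavior and its worst linear rate.

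Our tools come from control theory. Modifying a system only when a constraint switches is the aim of anti-windup design (Teel & Kapoor, 1997). Factored multipliers go back to Zames & Falb (1968). There they are a proof device and must preserve the positivity of the nonlinearity. Here they are part of the algorithm, which removes that restriction. Our pointwise multipliers are related to the scalings of Fan et al. (1991) and their duals (Meinsma et al., 1997), and a common filter for a convex family of stable polynomials appears in Anderson et al. (1990). Hairer & Türke (1984) proved a result of similar spirit for Runge–Kutta methods. Triangular factorizations of proof multipliers are used by Grimmer et al. (2026) to study optimal methods.

**Our Contribution.** Theorem 3.1 and Proposition 3.1 show that, when $\rho^\star<1$, the infimum of the global rates attainable by filtering a learned layer is exactly $\rho^\star$. The matrices need not be symmetric, commuting or contractive, and the layer may contain several proximal operators. Corollary 3.1 covers the power bounded case. Theorem 4.1 gives a corresponding equivalence for descent networks with layer-dependent weights.

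**Outline.** Section 2 defines the layers and test problems. Section 3 presents the filtered method, and Section 4 treats untied networks. Examples, discussion and conclusions follow in Sections 5 to 7. Proofs are in the Appendix.

## 2 FIXED POINT SETTING

Signals are matrices with $r\ge1$ columns, called *channels*, and carry the Frobenius norm. The usual vector setting is $r=1$. Weight matrices act on the left and carry the operator norm.

Split $x\in\mathbb R^{n\times r}$ into row blocks $x_1,\dots,x_m$. Block $j$ has a maximal monotone operator $M_j$, such as the subdifferential of a closed, proper, convex function $g_j$. Its resolvent $J_{M_j}=(\mathrm{Id}+M_j)^{-1}$ is nonexpansive and its graph is closed (Bauschke & Combettes, 2017). A *learned layer* maps a state $h\in\mathbb R^{n_0\times r}$ to

$$T_{L2O}(h)=Wh+Bx+b,\qquad\text{where}\quad x_j=J_{M_j}\big((Ch+Dx+c)_j\big). \tag{1}$$

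The blocks are grouped into $\nu$ consecutive stages, and $D$ feeds each block only from earlier stages. Thus $x=x(h)$ is computed explicitly. With $y(h):=Ch+Dx+c-x$ we have $y_j\in M_j(x_j)$.

The real matrices $W,B,C,D$ are the *weights*. An *instance* consists of $r$, $b$, $c$ and the operators $M_j$, which absorb any step sizes. Set $S:=\mathrm{Id}-T_{L2O}$ and

$$\ell:=\max\{\|W\|,\|B\|,\|C\|,(1+\|D\|)^\nu\}.$$

The map $x(\cdot)$ is $\ell^2$-Lipschitz, so $S$ is $3\ell^3$-Lipschitz.

Table 1: Examples of (1). Every matrix shown may be replaced by a learned one.

| Method | $W$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| ISTA, tied LISTA | $0$ | $I$ | $I-tA^TA$ | $0$ |
| Douglas–Rachford for least squares, $R=(I+tA^TA)^{-1}$ | $I-R$ | $2R-I$ | $I$ | $0$ |
| Douglas–Rachford with two resolvents | $I$ | $(-I,\ I)$ | $(I;\,-I)$ | $D_{21}=2I$ |

An instance is *flat* if $b=0$, $c=0$, and each $M_j$ is the normal cone of a linear subspace $V_j$ of its block. Let $\Pi$ be the orthogonal projection onto $V=V_1\times\dots\times V_m$. The layer is then the linear map

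$$T_V=W+B(I-\Pi D)^{-1}\Pi C .$$

Taking suprema over all flat instances, with any number of channels, define

$$\rho^\star:=\sup_V\ \operatorname{spr}(T_V),\qquad \kappa(\rho):=\sup_V\ \max_{z\in\mathbb C,\ |z|\le1/\rho}\|(I-zT_V)^{-1}\|\quad(\rho>\rho^\star), \tag{2}$$

where spr is the spectral radius. Both are finite, and $2(n_0+n)$ channels suffice (Lemma A.2).

Let $h^\star$ be a fixed point, with $x^\star=x(h^\star)$ and $y^\star=y(h^\star)$. The instance is *locally flat* if, near $(x_j^\star,y_j^\star)$, the graph of each $M_j$ equals $(x_j^\star+V_j)\times(y_j^\star+V_j^\perp)$ for some subspace $V_j$. For the $\ell_1$ norm, nonnegativity and box constraints, the scalar graphs consist of horizontal and vertical segments. Local flatness then says that no coordinate sits at a corner, which is strict complementarity.

## 3 FILTERED L2O METHOD

A *filter bank* of length $s$ consists of two real polynomials per block,

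$$\alpha_j(z)=\sum_{t=0}^s\alpha_{j,t}z^t,\qquad \beta_j(z)=\sum_{t=0}^s\beta_{j,t}z^t,$$

with $\alpha_j(1)=\beta_j(1)=1$ and $\alpha_{j,0},\beta_{j,0}>0$.

An ordinary activation splits its input as $x_j+y_j$ with $(x_j,y_j)$ in the graph of $M_j$. A filtered activation splits it as $x_j^k+y_j^k$ with

$$x_j^k=\sum_{t=0}^s\alpha_{j,t}\,p_j^{k-t},\qquad y_j^k=\sum_{t=0}^s\beta_{j,t}\,q_j^{k-t},\qquad q_j^k\in M_j(p_j^k). \tag{3}$$

Given the past, this determines $(p_j^k,q_j^k)$ uniquely through one resolvent with step $\tau_j=\beta_{j,0}/\alpha_{j,0}$.

---

**Method 1** Filtered L2O

1. Choose $h^0$, and set $(p^k,q^k)=(x(h^0),y(h^0))$ for $k<0$.
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;**for** $j=1,\dots,m$ **do**
4. &emsp;&emsp;$e=(Ch^k+Dx^k+c)_j-\sum_{t\ge1}\big(\alpha_{j,t}p_j^{k-t}+\beta_{j,t}q_j^{k-t}\big)$
5. &emsp;&emsp;$p_j^k=J_{\tau_jM_j}(e/\alpha_{j,0})$ and $q_j^k=(e-\alpha_{j,0}p_j^k)/\beta_{j,0}$
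6. &emsp;&emsp;$x_j^k=\sum_{t\ge0}\alpha_{j,t}p_j^{k-t}$
7. &emsp;$h^{k+1}=Wh^k+Bx^k+b$

---

The method has no acceptance test and no fallback. Each step uses the matrix products of (1), one resolvent per block, and $O(s)$ vector operations. Step $k=0$ reproduces the pair computed in Line 1, so initialization costs nothing extra.

*Assumption* 1. The weights satisfy $\rho^\star<1$. ◇

**Theorem 3.1.** *Let Assumption 1 hold, and fix $\rho\in(\rho^\star,1)$ and $\gamma>\kappa(\rho)$. There is a filter bank, depending only on the weights, $\rho$ and $\gamma$, with the following properties for every instance and every $h^0$.*

*(i) $T_{L2O}$ has exactly one fixed point $h^\star$, and*

$$\|h-h'\|\le\gamma\|S(h)-S(h')\|\quad\text{for all }h,h'. \tag{4}$$

*(ii) The iterates of Method 1 satisfy*

$$\sum_{k\ge0}\rho^{-2k}\|h^{k+1}-h^k\|^2\le\gamma^2\|S(h^0)\|^2,\qquad \|h^k-h^\star\|\le\frac{\gamma\rho^k}{\sqrt{1-\rho^2}}\|S(h^0)\|. \tag{5}$$

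*(iii) If the instance is locally flat, then $h^{k+1}=T_{L2O}(h^k)$ for all large $k$. This holds for all $k$ if $h^0$ is close enough to $h^\star$.*

*The filter length is bounded by a universal polynomial in $\ell$, $\gamma$, $1/\rho$ and $1/(\gamma-\kappa(\rho))$.*

*Remark* 3.1. The rate and the constant in (5) are both read off from linear problems. By (iii), a locally flat instance also keeps its own learned local rate, which may be much better than $\rho^\star$.

The rate cannot be improved, and Assumption 1 cannot be dropped.

**Proposition 3.1.** *For any weights and any filter bank, Method 1 coincides with the learned iteration on every flat instance. Some flat instance and starting point give $\limsup_k\|h^k\|^{1/k}=\rho^\star$, with $h^k\not\to0$ if $\rho^\star\ge1$.*

Problems without strong convexity typically have $\rho^\star\ge1$. The next assumption holds for every layer that is nonexpansive in a fixed weighted Frobenius norm on flat instances, but it does not require such a norm.

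*Assumption* 2. There is $G\ge1$ with $\|T_V^k\|\le G$ for all flat instances and all $k\ge0$. ◇

We anchor the layer at $h^0$, as in Halpern (1967). The map $(1-\varepsilon)T_{L2O}+\varepsilon h^0$ again has the form (1).

**Corollary 3.1.** *Let Assumption 2 hold and $\varepsilon\in(0,1/2]$. There is a filter bank, depending only on the weights, $G$ and $\varepsilon$, with the following property. Whenever $T_{L2O}$ has a fixed point $h^\star$, Method 1 applied to the anchored layer gives*

$$\|S(h^k)\|\le7G\varepsilon\,\|h^0-h^\star\|\quad\text{for all }k\ge\frac{12}{\varepsilon}\log\frac{2\ell}{\varepsilon}.$$

## 4 A NEURAL NETWORK VIEW

Method 1 is a recurrent network whose activations have memory. Unrolled networks often use different weights in each of their $K$ layers. We treat this case for

$$F(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-d\|^2,\qquad g(x)=\sum_{j=1}^m g_j(x_j),$$

where $A$ is fixed and may have a kernel. Given $x^0\in\operatorname{dom}g$, consider networks of the form

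$$x^k=\operatorname{prox}_{t_kg}\Big(x^0-t_k\nabla f(x^0)-t_k\sum_{l<k}L_{kl}(x^l-x^0)\Big),\qquad k=1,\dots,K. \tag{6}$$

The $L_{kl}$ are arbitrary $n\times n$ matrices, and $t_k$ applies a positive step $t_{k,j}$ to block $j$. We call these networks *solution-preserving*, since they leave every minimizer fixed. They include ISTA and FISTA with any steps and momenta.

An *affine flat* instance has $g_j(x_j)=\langle c_j,x_j\rangle$ on $x_j^0+V_j$ and $g_j=+\infty$ elsewhere. Any number of channels is allowed.

*Assumption* 3. On every affine flat instance for which $x^0$ is not a minimizer, $F(x^K)<F(x^0)$. ◇

**Theorem 4.1.** *Assumption 3 holds if and only if there are a network of the form (6) and the same depth, with iterates $\tilde x^k$, and a constant $\theta>0$ such that:*

*(a) $\tilde x^K=x^K$ on every affine flat instance;*

*(b) for all $r$, $d$, closed proper convex $g_j$, and $x^0\in\operatorname{dom}g$,*

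$$F(\tilde x^K)\le F(x^0)-\theta\sum_{k=1}^K\|\tilde x^k-x^0\|^2 .$$

*The new network can be chosen to use the original matrix products and $O(K)$ extra vector operations per layer. If $\{F\le F(x^0)\}$ is bounded, then $N$ successive passes through it give objective error $O(1/N)$, and the distance to the solution set tends to zero.*

Convergence in distance is the conclusion of Theorem 3.1 of Heaton et al. (2020). Here it is obtained with no safeguard and no added layers.

## 5 EXAMPLES

### 5.1 A STABLE LAYER THAT CYCLES

Let $a=0.9$ and $\sigma=(1-a)^3$, and consider the scalar scheme

$$x^k=\operatorname{prox}_g\big(3a\,x^{k-1}-3a^2x^{k-2}+a^3x^{k-3}+b\big).$$

Its fixed point minimizes $\frac\sigma2x^2-bx+g(x)$. On flat instances the only possible eigenvalues are $0$ and $a$, so $\rho^\star=0.9$. Yet if $b=0$ and $g$ is the indicator of $[-1,1]$, it has the periodic orbit

$$1,\ 1,\ \xi,\ -1,\ -1,\ -\xi,\qquad \xi=270/1729 .$$

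Indeed, the third to fifth pre-activations are $\xi$, $-1.27\ldots$ and $-2.35\ldots$, and the others follow by symmetry.

Now take $\alpha(z)=1$ and $\beta(z)=(1-az)^3/\sigma$. By (3), the sequence $e^k=q^k+\sigma p^k-b$ satisfies $\sum_t\beta_te^{k-t}=0$ for $k\ge3$. Hence $e^k=O(k^2a^k)$. Since $p^k=(\sigma\,\mathrm{Id}+\partial g)^{-1}(b+e^k)$, the filtered scheme converges at this rate for every convex $g$.

### 5.2 LEARNED MOMENTUM MATRICES

Take one block and the scheme $x^k=J_M\big(\sum_{t=1}^{u}W_tx^{k-t}+b\big)$, with arbitrary matrices $W_t$. Then

$$\rho^\star=\max\Big\{|\mu|:\ \mu^u=\sum_{t=1}^u(v^*W_tv)\,\mu^{u-t}\ \text{ for some unit }v\in\mathbb C^n\Big\}. \tag{7}$$

This is the radius of the numerical range of a matrix polynomial (Li & Rodman, 1994). The test thus reduces to scalar recurrences.

If each $W_t$ is a linear combination of $I$ and $A^TA$, then (7) is the classical worst rate on unconstrained quadratics with curvature between the extreme eigenvalues of $A^TA$. When that rate is below one, filtering carries it over, up to an arbitrarily small loss, to every convex regularizer.

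## 6 DISCUSSION

The results suggest a three-step procedure: train a layer without a safeguard, check it on flat instances, and attach filters. The check needs no enumeration of subspaces. By Step 1 of the proof, $\rho^\star<\rho$ holds exactly when, for some $\gamma$, the form (9) can be made positive definite at each $|z|\le1/\rho$. At each $z$ this is a linear matrix inequality in $m$ complex unknowns.

The scope has several limits.

- General neural updates, and layers that fail the test, are not covered. The safeguard of Heaton et al. (2020) still applies to them.
- Filtering preserves fixed points, so a layer with a biased fixed point stays biased.
- The test is necessary for a guarantee over all channel counts. For $r=1$ alone we prove only that it is sufficient.
- Learned trajectories may change while the active set is changing, and for curved regularizers.
- We bound the length of the filters but not their numerical conditioning. The analysis assumes exact arithmetic, and we report no experiments.

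## 7 CONCLUSION

For recurrent layers with linear weights and proximal activations, stability on multichannel subspace problems can be turned into global convergence at essentially the same rate. The learned matrices and the local behavior on nondegenerate polyhedral problems are both kept. Within this class, any failure that filtering cannot repair is already visible on a linear problem. Constructing short, well-conditioned filters is a natural next step.

## A APPENDIX

### A.1 TWO LEMMAS ON FLAT INSTANCES

Real linear maps are extended to complex signals, and $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$. For $z\in\mathbb C$ and complex signals $H,X$, write

$$Y:=CH+DX-X,\qquad E:=H-z(WH+BX),\qquad \delta:=\sum_j|\langle X_j,Y_j\rangle| .$$

The definition of $\ell$ gives $\|(I-\Pi D)^{-1}\|\le\ell$ and

$$\delta\le\|X\|\,\|Y\|\le2\ell\,(\|H\|^2+\|X\|^2). \tag{8}$$

For a signal $U$ with $r$ channels, let $\hat U:=(U,\mathrm iU)/\sqrt2$, which has $2r$ channels. This map preserves inner products and commutes with the weights.

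**Lemma A.1.** *For any $H,X$ there is a flat instance with $2r$ channels whose activation output $X'=(I-\Pi D)^{-1}\Pi C\hat H$ satisfies $\|X'-\hat X\|\le\ell\sqrt\delta$.*

*Proof.* Let $U=X+Y$ and $\delta_j=|\langle X_j,Y_j\rangle|$. If $\|X_j\|^2\le\delta_j$, take $V_j=\{0\}$. Then $\|\Pi_j\hat U_j-\hat X_j\|^2\le\delta_j$.

Otherwise take $V_j=\operatorname{span}\{\operatorname{Re}\hat X_j,\operatorname{Im}\hat X_j\}$. Its complexification is spanned by $\hat X_j$ and the conjugate of $\hat X_j$. That conjugate is orthogonal to both $\hat X_j$ and $\hat U_j$, because $1+\mathrm i^2=0$. Hence

$$\Pi_j\hat U_j=\Big(1+\frac{\langle X_j,Y_j\rangle}{\|X_j\|^2}\Big)\hat X_j,\qquad \|\Pi_j\hat U_j-\hat X_j\|^2=\frac{\delta_j^2}{\|X_j\|^2}\le\delta_j .$$

Thus $\|\Pi\hat U-\hat X\|\le\sqrt\delta$. The claim follows from $X'-\hat X=(I-\Pi D)^{-1}(\Pi\hat U-\hat X)$. □

**Lemma A.2.** *The suprema in (2) are finite and are attained with $r_0=2(n_0+n)$ channels.*

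*Proof.* Take any flat instance and complex state $H$, and let $X$ be the activation output. Then $\delta=0$ and $E=(I-zT_V)H$.

The numbers $\|H\|$, $\|E\|$ and $\delta$ depend only on the Gram matrix $(H;X)(H;X)^*$. Refactor this matrix with $n_0+n$ columns and apply Lemma A.1. We obtain a flat instance with $r_0$ channels and a state with the same values of $\|H\|$ and $\|(I-zT_V)H\|$.

So every nonzero eigenvalue, and every ratio in the definition of $\kappa$, occurs with $r_0$ channels. The projections for $r_0$ channels form a compact set, on which $T_V$ is continuous. This gives the claim for $\rho^\star$. It gives the claim for $\kappa(\rho)$ because $I-zT_V$ is invertible when $|z|\le1/\rho<1/\rho^\star$. □

### A.2 PROOFS

**Proof of Theorem 3.1.** Write $\kappa=\kappa(\rho)\ge1$ and $\mathbb D=\{|z|\le1/\rho\}$. Call a quantity *controlled* if it is bounded by a universal polynomial in $\ell,\gamma,1/\rho,1/(\gamma-\kappa)$. For $\lambda\in\mathbb C^m$ define

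$$\Phi_{z,\lambda}(H,X):=\gamma^2\|E\|^2-\|H\|^2-\operatorname{Re}\sum_j\lambda_j\langle X_j,Y_j\rangle . \tag{9}$$

Write $\Phi\succeq\theta$ if $\Phi(H,X)\ge\theta(\|H\|^2+\|X\|^2)$. Since (9) is a sum over channels of one Hermitian form, this property does not depend on $r$.

We find a multiplier at each $z$ (Step 1), choose it continuously (Step 2), and factor it into filters (Step 3). We then prove convergence (Step 4) and local agreement (Step 5).

**Step 1:** Set

$$\Lambda=1+\frac{\kappa\gamma^2\ell^4}{\rho^2(\gamma-\kappa)},\qquad \theta=\frac{\min\{1,(\gamma-\kappa)/\kappa\}}{3\ell^4}.$$

Both $\Lambda$ and $1/\theta$ are controlled. We claim that for each $z\in\mathbb D$ there is $\lambda$ with $\max_j|\lambda_j|\le\Lambda$ and $\Phi_{z,\lambda}\succeq\theta$.

The smallest eigenvalue of a Hermitian form is its smallest pairing with a positive semidefinite matrix of trace one. Such a matrix is the Gram matrix of a multichannel pair $(H,X)$. By the minimax theorem, it therefore suffices to prove

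$$\gamma^2\|E\|^2-\|H\|^2+\Lambda\delta\ge\theta(\|H\|^2+\|X\|^2)\quad\text{for all }H,X. \tag{10}$$

Take the flat instance of Lemma A.1. Then $(I-zT_V)\hat H=\hat E-zB(X'-\hat X)$ and $\|X'\|\le\ell^2\|H\|$. Consequently,

$$\|H\|\le\kappa\|E\|+\frac{\kappa\ell^2}{\rho}\sqrt\delta,\qquad \|X\|\le\ell^2\|H\|+\ell\sqrt\delta .$$

Square the first inequality, use $(u+v)^2\le\frac\gamma\kappa u^2+\frac{\gamma}{\gamma-\kappa}v^2$, and multiply by $\gamma/\kappa$. This gives

$$\frac\gamma\kappa\|H\|^2\le\gamma^2\|E\|^2+(\Lambda-1)\delta .$$

So the left side of (10) is at least $\frac{\gamma-\kappa}\kappa\|H\|^2+\delta$. The second inequality gives $\|H\|^2+\|X\|^2\le3\ell^4(\|H\|^2+\delta)$, and (10) follows.

Conversely, if $1/z$ is an eigenvalue of some $T_V$, its eigenvector has $E=0$ and $\delta=0$. Then no choice of $\gamma$ and $\lambda$ makes (9) positive definite. This justifies the test stated in Section 6.

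**Step 2:** The form $\Phi_{z,\lambda}$ is real affine in $\lambda$ and Lipschitz in $z\in\mathbb D$, with a controlled constant. So a multiplier from Step 1 gives $\Phi\succeq\theta/2$ on a neighborhood whose radius has controlled reciprocal.

Average these multipliers with the bilinear hat functions of a sufficiently fine square grid. This yields a function $\lambda(z)$ on $\mathbb D$, with controlled Lipschitz constant, such that

$$\Phi_{z,\lambda(z)}\succeq\theta/2,\qquad |\lambda_j(z)|\le\Lambda .$$

The weights are real, so averaging $\lambda(z)$ with $\overline{\lambda(\bar z)}$ preserves these properties. We may thus assume $\lambda(\bar z)=\overline{\lambda(z)}$.

The flat instance $V=\{0\}$ has $T_V=W$, so $I-zW$ is invertible on $\mathbb D$. Take $X\ne0$ supported on block $j$, and $H=z(I-zW)^{-1}BX$. Then $E=0$, and so

$$-\operatorname{Re}\lambda_j(z)\langle X_j,Y_j\rangle\ge\tfrac\theta2(\|H\|^2+\|X\|^2).$$

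By (8), $|\lambda_j(z)|\ge\theta/(4\ell)$ on $\mathbb D$. At $z=0$ we have $H=0$ and $Y_j=-X_j$, so $\lambda_j(0)>0$.

Hence $\lambda_j=e^{\psi_j}$ for a continuous function $\psi_j$ with $\psi_j(\bar z)=\overline{\psi_j(z)}$. Its supremum norm and Lipschitz constant are controlled. In particular, $\lambda_j(1)>0$.

This proves (4). Let $H=h-h'$ and $X=x(h)-x(h')$, and take $z=1$. Then $E=S(h)-S(h')$, and monotonicity gives $\langle X_j,Y_j\rangle\ge0$. Now (4) follows from $\Phi_{1,\lambda(1)}\ge0$. In particular, there is at most one fixed point.

**Step 3:** Let $\eta>0$ be small with $1/\eta$ controlled, to be fixed below. Put $\omega=\rho z$. On the circle $|\omega|=1$, the Fourier coefficients of $\psi_j$ are real.

The Fejér mean of order $N$ approximates a Lipschitz function uniformly within $O(\mathrm{Lip}\cdot\log N/N)$. So for a controlled $N$ there are real polynomials $\varphi_j,\chi_j$ of degree at most $N$ with

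$$\big|\psi_j-\overline{\varphi_j(\omega)}-\chi_j(\omega)\big|\le\eta\quad\text{on }|\omega|=1 .$$

Their coefficients are bounded by $\|\psi_j\|_\infty$. On $|\omega|\le2^{1/N}$ both polynomials are therefore bounded by the controlled number $\Gamma=2(N+1)\max_j\|\psi_j\|_\infty$.

Let $a_j$ and $b_j$ be the Taylor polynomials of degree $s$ of $e^{-\varphi_j}$ and $e^{-\chi_j}$. By Cauchy's estimate, their relative errors on $|\omega|\le1$ are at most $2Ne^{2\Gamma}2^{-s/N}$. This is at most $\eta$ for a controlled $s$. Thus $a_j$ and $b_j$ have no zeros in the closed unit disc and are positive on $[-1,1]$. Define

$$\alpha_j(z)=\frac{a_j(\rho z)}{a_j(\rho)},\qquad \beta_j(z)=\frac{b_j(\rho z)}{b_j(\rho)},\qquad w_j=\frac1{a_j(\rho)b_j(\rho)}>0 .$$

These polynomials form a filter bank and have no zeros in $\mathbb D$. On $|z|=1/\rho$,

$$\tilde\lambda_j(z):=\frac{w_j}{\overline{\alpha_j(z)}\,\beta_j(z)}=\lambda_j(z)\,(1+O(\eta)).$$

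Take $\eta$ to be a small universal multiple of $\theta/(\Lambda\ell)$. Then (8) gives

$$\Phi_{z,\tilde\lambda(z)}\succeq\theta/4\quad\text{on }|z|=1/\rho. \tag{11}$$

**Step 4:** For $k<0$, set $h^k=h^0$, $x^k=x(h^0)$ and $y^k=y(h^0)$. Since the coefficients of each filter sum to one, both (3) and

$$y^k=Ch^k+Dx^k+c-x^k$$

hold for all integers $k$. By uniqueness in Line 5 and induction on $j$, we have $(p^0,q^0)=(x(h^0),y(h^0))$. Hence $h^1=T_{L2O}(h^0)$.

Write $\Delta h^k=h^k-h^{k-1}$, and similarly for the other sequences. All differences vanish for $k\le0$. Moreover,

$$\Delta h^1=-S(h^0),\qquad \Delta h^{k+1}=W\Delta h^k+B\Delta x^k\quad(k\ge1).$$

Fix $K\ge1$ and define

$$P(z)=\sum_{k=1}^K\Delta p^kz^k,\qquad X_j=\alpha_jP_j,\qquad H=z(I-zW)^{-1}\big(BX-S(h^0)\big),\qquad Q_j=Y_j/\beta_j,$$

where $Y=CH+DX-X$. All these functions are analytic near $\mathbb D$. The recursions are causal, so for $k\le K$ the $k$-th Taylor coefficients of $X,H,Y,Q$ are $\Delta x^k,\Delta h^k,\Delta y^k,\Delta q^k$. Also $E=-zS(h^0)$.

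On $|z|=1/\rho$ we have $\tilde\lambda_j\langle X_j,Y_j\rangle=w_j\langle P_j,Q_j\rangle$. By Parseval's identity, the mean of this function over the circle is

$$w_j\sum_{k=1}^K\rho^{-2k}\langle\Delta p_j^k,\Delta q_j^k\rangle ,$$

which is nonnegative because $M_j$ is monotone. Averaging (11) over the circle therefore gives

$$\sum_{k=1}^K\rho^{-2k}\Big(\|\Delta h^k\|^2+\frac\theta4\|\Delta x^k\|^2\Big)\le\gamma^2\rho^{-2}\|S(h^0)\|^2 .$$

Letting $K\to\infty$ proves the first bound in (5).

The sequence $\Delta y=C\Delta h+(D-I)\Delta x$ satisfies a weighted bound of the same type. So do $\Delta p$ and $\Delta q$, since $1/\alpha_j$ and $1/\beta_j$ are bounded and analytic on $\mathbb D$. All the sequences thus converge. Their limits satisfy

$$\|(p^k,q^k)-(p^\star,q^\star)\|\le C_0\,\rho^k\|S(h^0)\|\quad(k\ge0), \tag{12}$$

where $C_0$ depends only on the weights, $\rho$, $\gamma$ and the filters.

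Passing to the limit in (3) gives $x^\star=p^\star$ and $y^\star=q^\star$. The graphs are closed, so $y_j^\star\in M_j(x_j^\star)$. Together with $x^\star+y^\star=Ch^\star+Dx^\star+c$, this shows $x^\star=x(h^\star)$. Hence $h^\star=T_{L2O}(h^\star)$, which completes (i). The second bound in (5) follows from the first by the Cauchy–Schwarz inequality.

**Step 5:** Suppose the instance is locally flat. By (12), for large $k$ the pairs $(p^{k-t},q^{k-t})$, $0\le t\le s$, lie in $(x^\star+V)\times(y^\star+V^\perp)$.

The vectors $x^k$ and $y^k$ are blockwise affine combinations of these points, so $(x^k,y^k)$ lies in the same set. It also tends to $(x^\star,y^\star)$. Hence $y_j^k\in M_j(x_j^k)$ for large $k$. This means $x^k=x(h^k)$ and $h^{k+1}=T_{L2O}(h^k)$.

If $h^0$ is near $h^\star$, then $S(h^0)$ is small, and (12) makes the same argument valid for every $k\ge0$. This proves (iii). □

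**Proof of Proposition 3.1.** On a flat instance, $p^k\in V$ and $q^k\in V^\perp$ for all $k$. By (3), $x^k\in V$ and $y^k\in V^\perp$, so $x^k=x(h^k)$.

By Lemma A.2, some $T_V$ has an eigenvalue of modulus $\rho^\star$. Take a unit eigenvector. The trajectories of its real and imaginary parts have squared norms summing to $(\rho^\star)^{2k}$. One of them has the stated behavior. □

**Proof of Corollary 3.1.** Let $R=\|h^0-h^\star\|$ and $\rho=1-\varepsilon/2$. The flat maps of the anchored layer are $(1-\varepsilon)T_V$. Their spectral radii are at most $1-\varepsilon$, and the Neumann series gives

$$\kappa(\rho)\le\frac{G}{1-(1-\varepsilon)/\rho}=\frac{2G\rho}\varepsilon<\gamma:=\frac{2G}\varepsilon .$$

Apply Theorem 3.1 to the anchored layer, and let $h_\varepsilon$ be its fixed point. Its residual at $h^\star$ is $\varepsilon(h^\star-h^0)$, so (4) gives $\|h_\varepsilon-h^\star\|\le2GR$. Since $(1-\varepsilon)S(h_\varepsilon)=\varepsilon(h^0-h_\varepsilon)$, we obtain $\|S(h_\varepsilon)\|\le6G\varepsilon R$.

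The anchored residual at $h^0$ has norm at most $3\ell^3R$, and $1-\rho^2\ge\varepsilon/2$. By (5) and the Lipschitz bound on $S$,

$$\|S(h^k)\|\le6G\varepsilon R+18\sqrt2\,G\ell^6\varepsilon^{-3/2}\rho^kR .$$

For the stated $k$ we have $\rho^k\le(\varepsilon/2\ell)^6$, so the last term is at most $G\varepsilon R$. □

**Proof of Theorem 4.1.** Put $v^k=x^k-x^0$ and $L_{kk}=t_k^{-1}$, and let $L$ be the resulting lower triangular operator on $v=(v^1,\dots,v^K)$. The network (6) is equivalent to

$$-\nabla f(x^0)-(Lv)^k\in\partial g(x^k),\qquad k=1,\dots,K. \tag{13}$$

On an affine flat instance, set $\omega=-\Pi(\nabla f(x^0)+c)$. Then (13) reads

$$v^k\in V,\qquad \Pi(Lv)^k=\omega,\qquad k=1,\dots,K. \tag{14}$$

This system has a unique solution, and $v=0$ exactly when $\omega=0$, that is, when $x^0$ is a minimizer. In particular, (a) and (b) imply Assumption 3. For the converse, note that on such an instance

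$$F(x^K)-F(x^0)=\tfrac12\|Av^K\|^2-\langle v^K,(Lv)^K\rangle. \tag{15}$$

Given $K\times K$ matrices $N_1,\dots,N_m$, let $\mathbf N$ be the operator that mixes the layers of block $j$ by $N_j$. Other bold letters are defined in the same way. Such operators commute with $\Pi$. Let $\mathbf 1$ be the all-ones vector and $e_K$ the last unit vector in $\mathbb R^K$.

**Step 1:** We claim there are real matrices with $N_j\mathbf 1=e_K$ such that

$$\Psi(v):=\langle v,\mathbf NLv\rangle-\tfrac12\|Av^K\|^2$$

is positive definite.

Otherwise this affine family of quadratic forms is disjoint from the open cone of positive definite forms. Separation gives a nonzero positive semidefinite matrix whose pairing with every member of the family is nonpositive. Factor it to obtain a multichannel $v\ne0$ with $\Psi(v)\le0$ for every admissible $\mathbf N$.

An affine function that is bounded above is constant. Adding multiples of $e_k(e_l-e_K)^T$ to $N_j=e_Ke_K^T$ therefore shows that

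$$\langle v_j^k,(Lv)_j^l-(Lv)_j^K\rangle=0\quad\text{for all }j,k,l,\qquad \langle v^K,(Lv)^K\rangle\le\tfrac12\|Av^K\|^2 .$$

Take $x^0=0$, $d=0$, $c=-(Lv)^K$ and $V_j=\operatorname{span}\{v_j^1,\dots,v_j^K\}$. Then $v$ solves (14), so $x^0$ is not a minimizer. But (15) is nonnegative, which contradicts Assumption 3.

**Step 2:** Restrict $\Psi$ to vectors supported on block $j$ and layers $k,\dots,K$. Since $L$ is lower triangular, positivity shows that every trailing principal submatrix of $N_j$ is invertible. Hence $N_j=P_j^TQ_j$ with $P_j$ and $Q_j$ invertible and lower triangular.

We may assume that $q=Q_j\mathbf 1$ has no zero entry. Indeed, $P_j^Tq=e_K$ forces $q_K\ne0$. Choose $q'$ near $q$ with no zero entry, and make the replacements

$$Q_j\leftarrow Q_j+\operatorname{diag}(q'-q),\qquad P_j^T\leftarrow P_j^T+(e_K-P_j^Tq')\,e_K^T/q'_K .$$

These preserve triangularity and $N_j\mathbf 1=e_K$. For $q'$ close enough to $q$, they also preserve invertibility and the definiteness of $\Psi$.

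Now replace $Q_j$ by $\operatorname{diag}(q)^{-1}Q_j$ and $P_j$ by $\operatorname{diag}(q)P_j$. This leaves $N_j$ unchanged and gives

$$Q_j\mathbf 1=\mathbf 1,\qquad P_j^T\mathbf 1=e_K .$$

Evaluate $\Psi$ at $\mathbf P^{-1}w$, with $w\ne0$ supported on block $j$ and layer $k$. Positivity gives $(Q_j)_{kk}/(P_j)_{kk}>0$.

**Step 3:** Let $\Sigma$ be the lower triangular matrix of ones and $R_j=\Sigma P_j$. The last row of $R_j$ is $e_K^T$. Define

$$\tilde L=\mathbf QL\mathbf R^{-1}.$$

This operator is lower triangular. Its diagonal corresponds to the positive steps $\tilde t_{k,j}=t_{k,j}(P_j)_{kk}/(Q_j)_{kk}$, so it defines a network of the form (6). Applying $\mathbf Q$ and $\mathbf R^{-1}$ takes $O(K)$ vector operations per layer.

Let $\tilde v$ be the displacements of the new network and put $v=\mathbf R^{-1}\tilde v$. Then

$$v^K=\tilde v^K,\qquad (\mathbf Pv)^k=\tilde x^k-\tilde x^{k-1},\qquad\text{with }\tilde x^0=x^0 .$$

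On an affine flat instance, $Q_j\mathbf 1=\mathbf 1$ shows that $\tilde v$ solves (14) for $\tilde L$ exactly when $v$ solves it for $L$. This proves (a).

For general convex $g$, sum the subgradient inequalities given by (13) along $\tilde x^0,\dots,\tilde x^K$. This yields

$$g(\tilde x^K)-g(x^0)\le-\langle\nabla f(x^0),v^K\rangle-\langle\mathbf Pv,\mathbf QLv\rangle .$$

Adding $f(\tilde x^K)-f(x^0)=\langle\nabla f(x^0),v^K\rangle+\frac12\|Av^K\|^2$ gives

$$F(\tilde x^K)-F(x^0)\le-\Psi(v)\le-\theta\|\tilde v\|^2$$

for some $\theta>0$ independent of the instance. This proves (b).

**Step 4:** By (13), $A^TA\tilde v^K-(\tilde L\tilde v)^K$ is a subgradient of $F$ at $\tilde x^K$, and its norm is $O(\|\tilde v\|)$. Let $\Delta_N$ be the objective error after $N$ passes. On a bounded sublevel set, convexity and (b) give

$$\Delta_N-\Delta_{N+1}\ge\theta'\Delta_{N+1}^2$$

for some $\theta'>0$. While the errors are positive, this implies

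$$\frac1{\Delta_{N+1}}\ge\frac1{\Delta_N}+\frac{\theta'}{1+\theta'\Delta_0}.$$

Hence $\Delta_N=O(1/N)$. The sublevel set is compact and $F$ is lower semicontinuous, so every cluster point is a minimizer. The distance to the solution set therefore tends to zero. □

**Proof of (7).** Let $L(\mu)=I-\sum_tW_t\mu^{-t}$. A nonzero eigenvalue $\mu$ of a flat instance yields $X\ne0$ with $X\in V$ and $\Pi L(\mu)X=0$. Hence $\langle X,L(\mu)X\rangle=0$. The numerical range of $L(\mu)$ is convex by the Toeplitz–Hausdorff theorem, so $v^*L(\mu)v=0$ for some unit vector $v$.

Conversely, given such a $v$, take $X=v$, $H=(\mu^{-1}v;\dots;\mu^{-u}v)$ and $z=1/\mu$. Then $E=0$ and $\delta=0$, so Lemma A.1 gives a flat instance with eigenvalue $\mu$. □
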